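# Fewer projections for Euclidean nearest neighbor search via recentered scores

Claude

*Autonomous unpublished manuscript*

Categories and Subject Descriptors: E.1 [**Data structures**].

Keywords: Nearest neighbor, random projection, score aggregation, lower bound.

This note reduces the number of random projections in the nearest neighbor theorem of Andoni, Fagin, Kumar, Pătraşcu and Sivakumar [1], and proves corresponding lower bounds.

Let $D$ be a set of $n\ge2$ points in $\mathbb R^d$. Let $q$ be a query, $p$ its nearest neighbor in $D$, and $\Delta=\|p-q\|$. We assume $\Delta>0$, the other case being trivial. Put $c=1+\epsilon$. A *$c$-nearest neighbor* is a point of $D$ within distance $c\Delta$ of $q$. The directions $r_1,\dots,r_k$ are independent standard Gaussian vectors, chosen independently of $D$ and $q$, and $score_i(x)=(x-q)\cdot r_i$. Theorem 2.1 of [1], which repairs a theorem of [8], says the following:

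> *For some $k=O(\epsilon^{-2}\log n)$, the point of $D$ whose median absolute score is smallest is a $c$-nearest neighbor with probability at least $1-1/n$.*

We keep these directions and scores, but aggregate the scores with the help of the distances among the points of $D$. Define

$$\theta(q)=\frac1\Delta\,\mathrm{dist}\big(q,\ \mathrm{conv}\{x\in D:\|x-q\|\le2\Delta\}\big)\in[0,1],\qquad k^*=\frac{2\ln n}{\ln\big(c^4/(2c^2-1)\big)}.$$

For small $\epsilon$ we have $k^*=(\frac12+O(\epsilon))\epsilon^{-2}\ln n$. We prove three results.

- For $\epsilon\le1$ and queries with $\theta(q)\le\theta_0$, the guarantee of [1] holds with $O((\theta_0^2/\epsilon^2+1/\epsilon)\log n)$ projections. Taking $\theta_0=1$ recovers the bound of [1]. For a query in the convex hull of its near neighbors, $1/\epsilon^2$ becomes $1/\epsilon$. For arbitrary queries, $(\frac32+\sqrt2+O(\epsilon^{2/3}))\epsilon^{-2}\ln(3n)$ projections suffice (Section 2).
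- For fixed $\epsilon,\eta>0$ and arbitrary queries, $(1+\eta)k^*$ projections suffice for failure probability $n^{-\Omega(1)}$ (Section 3).
- As $n\to\infty$, the threshold $k^*$ is exact for every fixed $\epsilon$. For fixed small $\epsilon$ and fixed $\theta_0$, the order $(\theta_0^2/\epsilon^2+1/\epsilon)\log n$ is optimal. These lower bounds allow adaptive, data-dependent directions and exact distance computations (Section 4).

For comparison, Section 1 shows that for fixed small $\epsilon$ and large $n$, every rule that sees only the scores needs about $\epsilon^{-2}\ln n$ projections, even when $\theta(q)=0$. For failure probability $1/n$ it needs about $4\epsilon^{-2}\ln n$. Our constant at that failure probability is $\frac32+\sqrt2<2.92$, which we do not claim to be optimal. The resource we improve is the number of projections. Our query algorithms run in polynomial time, and are not sublinear.

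The usual route to such theorems is to preserve distances, for which both the order of the dimension [13, 14] and the constant for random maps [5] are known. Indyk and Naor [10] replace $\log n$ by a quantity depending on the doubling dimension, with no gain for worst-case $D$. Indyk and Wagner [11] reduce a different resource, the number of stored bits. Closest to our estimator is that of Li, Hastie and Church [15], who use known norms to reduce the variance of projected inner products. We obtain a worst-case gain by choosing the origin from the projections of the query. When $D$ is the standard basis, our two terms parallel the bounds for Count-Sketch [6] and Count-Min [7].

## 1. A BARRIER FOR SCORE AGGREGATION

A *score rule* is any function, possibly randomized, that selects a point from the $k\times n$ table of scores alone. Examples are the median, $\ell_1$ and $\ell_2$ rules of [1], all rules based on ranks, and nearest neighbor search in the projected space.

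Such a rule has trouble telling a near point from a far point that happens to have short projections. To make this precise, let $n=2m$, let $J$ be uniform in $[m]$, and for $1\le s<c'$ take:

- the query $q=0$;
- the near pair $\pm s\,e_J$;
- the far pairs $\pm c'e_j$, for $j\ne J$.

Here $\theta(q)=0$. Let $\kappa(s,t)=\ln(t/s)+(s^2/t^2-1)/2$, the relative entropy of $N(0,s^2)$ with respect to $N(0,t^2)$.

**Claim 1.1.** *Fix $c>1$ and $0<\eta<1$, and let $n$ be even and large. For every score rule:*

*(i) if $k\le(1-\eta)\ln n/\kappa(1,c)$, then on some instance with $\theta(q)=0$ it finds a $c$-nearest neighbor with probability $o(1)$;*

*(ii) if $k\le(1-\eta)\ln n/\max\{\kappa(\sqrt c,c),\kappa(\sqrt c,1)\}$, then on some such instance it fails with probability greater than $1/n$.*

**Proof.** Let $s=1$ in (i) and $s=\sqrt c$ in (ii). Choose $c'>c$ close enough to $c$ that $k\kappa(s,c')\le(1-\eta/2)\ln n$. Let $P_s$ be the joint law of $J$ and the table, and put $W=n^{1-\eta/4}$.

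Let $\ell_j$ be the likelihood ratio of the scores of pair $j$, for variance $s^2$ against variance $c'^2$. Under $P_s$, the variable $\ln\ell_J$ has mean $k\kappa(s,c')$ and variance $O(\log n)$, so $P_s[\ell_J>W]=o(1)$. Comparing with the law in which all pairs are far gives

$$P_s[\text{the rule picks pair }J]\le P_s[\ell_J>W]+W/m=o(1).$$

Under $P_1$ only pair $J$ is correct, so (i) follows. In (ii), the same variance argument gives $dP_s/dP_1\le W$ with $P_s$-probability $1-o(1)$. Hence the failure probability under $P_1$ is at least $(1-o(1))/W>1/n$. □

The numbers quoted above follow because $\kappa(1,c)=\epsilon^2+O(\epsilon^3)$, and both entropies in (ii) are $\epsilon^2/4+O(\epsilon^3)$. Moreover $\ln n/\kappa(1,c)>k^*$ for every $c>1$. With $\alpha=1-c^{-2}$, this is the inequality $\ln(1+\alpha)<\alpha$.

## 2. A RECENTERING ALGORITHM

For any point $o$, minimizing $\|x-q\|^2$ is the same as minimizing $\|x-o\|^2-2(q-o)\cdot(x-o)$. Only the inner product has to be estimated. Its variance is small when $o$ is close to the projection of $q$ onto the convex hull of its near neighbors.

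We find such an $o$ by sketched least squares, as in [17], and estimate the inner product with fresh directions. This second step resembles debiasing in sparse regression [18]. The algorithm appears in Figure 1. A *batch* of $\ell$ directions is represented by the matrix $G$ with rows $r_i/\sqrt\ell$, so that $G(x-q)$ is a scaled vector of scores.

> **Preprocessing.** Draw batches $G_1,G_2$ of $k_1$ and $k_2$ directions, and project $D$ on them.
>
> **Query.**
> 1. Let $\hat\Delta=\min_{x\in D}\|G_1(x-q)\|$ and $S=\{x\in D:\|G_1(x-q)\|\le3\hat\Delta\}$.
> 2. Using only the first batch, find $o\in\mathrm{conv}(S)$ minimizing $\|G_1(o-q)\|$.
> 3. Return the point $z\in S$ minimizing $f(x)=\|x-o\|^2-2\,G_2(q-o)\cdot G_2(x-o)$.

**Figure 1: Aggregating recentered scores.**

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$, $L=\ln(3n/\delta)$, $L'=\ln(3/\delta)$, and $k_2\ge k_1\ge CL$. For every $D$ and $q$, with probability at least $1-\delta$, the output of Figure 1 satisfies*

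$$\frac{\|z-q\|}{\Delta}\le1+\min\{1,3\theta(q)\}\,\frac{\sqrt L+\sqrt{L'}}{\sqrt{2k_2}}+\frac{CL}{\sqrt{k_1k_2}}.$$

We use two concentration bounds for a batch $G$ of $\ell$ directions.

**Lemma 2.2 ([16]).** *Let $T\subset\mathbb R^d$ be bounded, let $g$ be a standard Gaussian vector, and let $t>0$. With probability at least $1-2e^{-t}$,*

$$\sup_{v\in T}\big|\|Gv\|-\|v\|\big|\le\frac{O(1)}{\sqrt\ell}\Big(\mathbb E\sup_{v\in T}|g\cdot v|+\sqrt t\,\sup_{v\in T}\|v\|\Big).$$

**Lemma 2.3.** *Fix $u,v$ and let $\sigma^2=\|u\|^2\|v\|^2+(u\cdot v)^2$. Each of the two variables $\pm(Gu\cdot Gv-u\cdot v)$ exceeds $\sigma(\sqrt{2t/\ell}+2t/\ell)$ with probability at most $e^{-t}$.*

**Proof.** Diagonalizing, $Gu\cdot Gv-u\cdot v=\sum_{i\le2\ell}a_i(Z_i^2-1)$ for independent standard Gaussians $Z_i$. Each of the two coefficients $(u\cdot v\pm\|u\|\|v\|)/(2\ell)$ occurs $\ell$ times. Thus $\sum a_i^2=\sigma^2/(2\ell)$ and $|a_i|\le\sigma/\ell$. For $|y|<1/2$ we have $\ln\mathbb Ee^{y(Z_i^2-1)}\le y^2/(1-2|y|)$. So both variables are sub-gamma with variance factor $\sigma^2/\ell$ and scale $2\sigma/\ell$. The statement is the tail bound for such variables [4, Section 2.4]. □

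**Proof of Theorem 2.1.** Scale so that $\Delta=1$, and write $\theta=\theta(q)$ and $\xi=\sqrt{L/k_1}$. Let $V$ consist of $q$ and the points of $D$ within distance 4 of $q$. Let $T$ be the convex hull of all differences of points of $V$, together with the unit vectors $(x-q)/\|x-q\|$ for $x\in D$.

The set $T$ has $O(n^2)$ vertices, each of norm at most 8, so $\mathbb E\sup_T|g\cdot v|=O(\sqrt{\log n})$. By Lemma 2.2, with probability at least $1-\delta/3$,

$$\big|\|G_1v\|-\|v\|\big|\le O(\xi)\quad\text{for all }v\in T.\tag{1}$$

For large $C$ the right side is at most $1/10$. Fix a $G_1$ satisfying (1). Applying (1) to the unit vectors shows that $S\subset V$, and that $S$ contains every point of $D$ within distance 2 of $q$. In particular, $\mathrm{conv}(S)$ contains a point at distance $\theta$ from $q$. By (1) and the choice of $o$,

$$\|q-o\|\le\theta+O(\xi).\tag{2}$$

Fix $x\in S$ and put $u=q-o$ and $v=x-o$. The point $G_1o$ is the closest point to $G_1q$ in a convex set containing $G_1x$. Hence $\|G_1u\|^2+\|G_1v\|^2\le\|G_1(x-q)\|^2$. Since $u$, $v$ and $x-q$ lie in $T$, we get

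$$2u\cdot v=\|u\|^2+\|v\|^2-\|x-q\|^2\le O(\xi).\tag{3}$$

Let $\sigma_x$ be the parameter of Lemma 2.3 for $u,v$. By (3),

$$2\sigma_x\le\|u\|^2+\|v\|^2+2|u\cdot v|\le\|x-q\|^2+O(\xi).$$

By (2) and (3), we also have

$$2\sigma_x\le2\sqrt2\,\|u\|\|v\|\le3(\theta+O(\xi))(\|x-q\|+O(\xi)).$$

As $\|x-q\|\ge1$, these bounds give $2\sigma_x\le\mu\|x-q\|^2$, where $\mu=\min\{1,3\theta\}+O(\xi)$.

The batch $G_2$ is independent of $S$ and $o$, and the mean of $f(x)+\|q-o\|^2$ is $\|x-q\|^2$. Put $\tau=\sqrt{2L/k_2}+2L/k_2$, and define $\tau'$ from $L'$ in the same way. By Lemma 2.3, except with probability $ne^{-L}+e^{-L'}=2\delta/3$,

$$f(x)+\|q-o\|^2\ge(1-\mu\tau)\|x-q\|^2\ \text{ for all }x\in S,\qquad f(p)+\|q-o\|^2\le1+\mu\tau'.$$

Now $f(z)\le f(p)$, and $\mu\tau\le1/2$ for large $C$. Therefore

$$\|z-q\|\le\sqrt{\frac{1+\mu\tau'}{1-\mu\tau}}\le1+\frac{\mu(\tau+\tau')}2+O(L/k_2).$$

Substituting for $\mu,\tau,\tau'$ gives the stated main term. The remainder is $O(\xi\sqrt{L/k_2}+L/k_2)=O(L/\sqrt{k_1k_2})$. □

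**Corollary 2.4.** *Let $0<\epsilon\le1$. Figure 1 returns a $(1+\epsilon)$-nearest neighbor with probability at least $1-\delta$:*

*(i) for every query with $\theta(q)\le\theta_0$, using $O((\theta_0^2/\epsilon^2+1/\epsilon)L)$ projections;*

*(ii) for every query, using $(\sqrt L+\sqrt{L'})^2/(2\epsilon^2)+O(\epsilon^{-4/3}L)$ projections.*

**Proof.** For (i), take $k_1=k_2$. By (i), it suffices to prove (ii) for $\epsilon$ below an absolute constant. Take $k_1=\lceil\epsilon^{-4/3}L\rceil$ and $k_2=\lceil(1+C'\epsilon^{2/3})(\sqrt L+\sqrt{L'})^2/(2\epsilon^2)\rceil$. The two error terms in Theorem 2.1 are then at most $\epsilon-C'\epsilon^{5/3}/4$ and $\sqrt2\,C\epsilon^{5/3}$, so $C'=6C$ works. □

Setting $\delta=1/n$ gives the first result announced above.

We remark that the query algorithm does not need the original vectors. Step 2 is a convex quadratic program for the weights in $o=\sum_yw_yy$. Up to a term independent of $x$,

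$$f(x)=\sum_yw_y\|x-y\|^2+\frac2{k_2}\sum_iscore_i(o)\,score_i(x),$$

where $i$ runs over the second batch. Relative error $O(\epsilon^2)$ in the distances changes $f$ by $O(\epsilon^2\Delta^2)$. In both settings of Corollary 2.4, the last term of Theorem 2.1 absorbs this. Distances of that accuracy take $O(\epsilon^{-4}\log n+\log\log\Phi)$ bits per point, where $\Phi$ is the aspect ratio of $D$ [12, Theorem 1.2]. For fixed $\epsilon$ and polynomial $\Phi$, this adds $O(1)$ words to the $\Theta(\log n)$ projections stored for each point.

## 3. AN ALGORITHM FOR EVERY FIXED ε

Write $\alpha=1-c^{-2}$ and $I(a)=-\frac12\ln(1-a^2)$, so that $k^*=\ln n/I(\alpha)$. Corollary 2.4 approaches $k^*$ only as $\epsilon\to0$. We now reach it for every $\epsilon$ by recentering repeatedly.

**Theorem 3.1.** *Fix $\epsilon,\eta>0$. There is $\gamma>0$ such that, for all large $n$ and every $D$ and $q$, the algorithm of Figure 2 uses at most $(1+\eta)k^*$ projections and returns a $c$-nearest neighbor with probability at least $1-n^{-\gamma}$.*

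We borrow from data-dependent hashing [2, 3] the idea of removing dense caps until the remaining points are mostly near-orthogonal. After that, either we have already met a good answer, or $p$ has correlation about $\alpha$ with $q$ while few other points have noticeable positive correlation. Each projection then shrinks the candidate set by a factor of about $e^{I(\alpha)}$.

For $c_1\in(1,c)$ and small $\zeta>0$, put

$$\lambda=\frac{\zeta^2}2,\qquad\alpha_1=1-\frac{1+\zeta}{(1-\lambda^2)c_1^2},\qquad I'=I(\alpha_1-\zeta)-\frac12\ln\frac{1+2\zeta}{1-2\zeta}.$$

As $c_1\to c$ and $\zeta\to0$, we have $I'\to I(\alpha)$. Fix $c_1,\zeta$ so that $\alpha_1>3\zeta$, $I'>0$, and $(1+\zeta)/I'+2\zeta<(1+\eta)/I(\alpha)$.

Let $G_0$ be a batch of $\lceil\zeta\ln n\rceil$ directions. The probability that $\chi^2_\ell/\ell$ lies below $t<1$, or above $t>1$, is at most $(te^{1-t})^{\ell/2}$. So for some $M=M(\zeta)$, with probability at least $1-1/n$,

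$$\|x-q\|/M\le\|G_0(x-q)\|\le M\|x-q\|\quad\text{for all }x\in D.\tag{4}$$

Choose a positive integer $H$ with $4M^4(1-\lambda^2)^{H/2}\le c_1-1$. Let $K$ be a large constant, fixed at the end of the proof, and set

$$b=n^{1/K},\qquad m_j=n/b^j,\qquad N=\lceil2b/\lambda\rceil,\qquad\ell=\lceil(1+\zeta)\ln b/I'\rceil.$$

We write $B(o,R)$ for a closed ball and $\cos(u,v)$ for the cosine of the angle between $u$ and $v$, taken to be 0 if either vector vanishes.

> **Preprocessing.** Draw batches $G_0,G_{K+1}$ of $\lceil\zeta\ln n\rceil$ directions each and $G_1,\dots,G_K$ of $\ell$ directions each. Project $D$ on them.
>
> **Query.** Let $x_0\in D$ minimize $\|G_0(x-q)\|$, with minimum $\hat\Delta$. Put $S_0=\{x\in D:\|G_0(x-q)\|\le M^2\hat\Delta\}$ and $R_i=2M^3\hat\Delta(1-\lambda^2)^{i/2}$. Run Search$(S_0,x_0,0,0)$. Return the nominated point minimizing $\|G_{K+1}(x-q)\|$.
>
> **Search**$(S,o,i,j)$, which does nothing if $S$ is empty:
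> 1. If $i=H$ or $j=K$, nominate one point of $S$ and return.
> 2. Run Search$(S\cap B(o,R_{i+1}),o,i+1,j)$. Let $Q=S\setminus B(o,R_{i+1})$.
> 3. Repeat $N$ times, or until $Q$ is empty. Choose a *pivot* $x\in Q$ for which $cap(x)=\{y\in Q:(x-o)\cdot(y-o)\ge\lambda R_i^2\}$ is largest. Nominate $x$, run Search$(cap(x),o+\lambda(x-o),i+1,j)$, and delete $cap(x)$ from $Q$.
> 4. Let $Q'$ consist of the $\min\{|Q|,\lfloor m_{j+1}\rfloor\}$ points $y\in Q$ with the largest $\cos(G_{j+1}(q-o),G_{j+1}(y-o))$. Run Search$(Q',o,i,j+1)$.

**Figure 2: Repeated recentering.**

Every center is a convex combination of data points. So all steps can be carried out from the scores and the exact distances within $D$.

Assume (4). Then $\Delta/M\le\hat\Delta\le M\Delta$, which gives $p\in S_0\subset B(x_0,R_0)$ and $2R_H\le(c_1-1)\Delta$. Every call satisfies $|S|\le m_j$ and $S\subset B(o,R_i)$. For the calls in Step 3, this holds because $y\in cap(x)$ implies

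$$\|y-o-\lambda(x-o)\|^2\le(1-2\lambda^2+\lambda^2)R_i^2=R_{i+1}^2.$$

**Claim 3.2.** *Assume (4). Suppose that a call reaches Step 4 with $p\in Q$, and that none of its pivots is within $c_1\Delta$ of $q$. Then $\cos(q-o,p-o)\ge\alpha_1$, and at most $m_{j+1}/2$ points $y\in Q$ have $\cos(q-o,y-o)>2\zeta$.*

**Proof.** Translate $o$ to the origin and write $R=R_i$. Points of $Q$ have squared norm above $(1-\lambda^2)R^2\ge\lambda R^2$, so each pivot lies in its own cap. As $Q$ is nonempty, $N$ pivots were chosen, and their pairwise inner products are below $\lambda R^2$. Their average therefore has squared norm at most $(1/N+\lambda)R^2\le\zeta^2R^2$. Some pivot $x$ thus has $x\cdot q\ge-\zeta R\|q\|$, and so

$$c_1^2\Delta^2<\|x-q\|^2\le(1+\zeta)(R^2+\|q\|^2).$$

Since $\|p\|^2>(1-\lambda^2)R^2$, we get $\Delta^2<(1-\alpha_1)(\|p\|^2+\|q\|^2)$. Consequently

$$2p\cdot q=\|p\|^2+\|q\|^2-\Delta^2>\alpha_1(\|p\|^2+\|q\|^2)\ge2\alpha_1\|p\|\|q\|.$$

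This shows that $q\ne0$ and proves the first assertion.

Let $Y=\{y\in Q:y\cdot q>\zeta R\|q\|\}$. It contains every point of $Q$ with cosine above $2\zeta$, including $p$. Its centroid has norm above $\zeta R$, so for some $x\in Y$ the average of $x\cdot y$ over $y\in Y$ exceeds $2\lambda R^2$. Each term is at most $R^2$, and hence $|cap(x)|\ge\lambda|Y|$.

By the greedy choice, this cap is no larger than any of the $N$ disjoint deleted caps. Thus $|Y|\le m_j/(\lambda N)\le m_{j+1}/2$. □

**Claim 3.3.** *Let $G$ be a batch of $\ell$ directions, let $u,v\ne0$ be fixed, and put $a=\alpha_1-\zeta$.*

*(i) If $\cos(u,v)\ge\alpha_1$, then $\Pr[\cos(Gu,Gv)<a]\le e^{-\Omega(\ell)}$.*

*(ii) If $\cos(u,v)\le2\zeta$, then $\Pr[\cos(Gu,Gv)\ge a]=O(e^{-I'\ell})$.*

**Proof.** Part (i) follows from Lemma 2.3 applied to $(u,u)$, $(v,v)$ and $(u,v)$.

For (ii), put $\rho=\cos(u,v)$. After scaling, $(Gu,Gv)$ has the law of $(X,\rho X+\sqrt{1-\rho^2}Z)$, with $X,Z$ independent standard Gaussian vectors. If $\rho=0$, the probability is the measure of a spherical cap, which is at most $(1-a^2)^{(\ell-1)/2}$. A negative $\rho$ only lowers the cosine.

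If $\rho>0$, the density of one coordinate pair is at most $\sqrt{(1+\rho)/(1-\rho)}$ times that of two independent $N(0,1+\rho)$ variables. The event is invariant under scaling. Its probability is therefore at most $\big(\frac{1+2\zeta}{1-2\zeta}\big)^{\ell/2}(1-a^2)^{(\ell-1)/2}$. □

**Proof of Theorem 3.1.** The number of directions is at most $((1+\zeta)/I'+2\zeta)\ln n+K+2$, which is below $(1+\eta)k^*$ for large $n$.

Fix a $G_0$ satisfying (4). The sets that a call passes on are disjoint, so the calls containing $p$ form a chain. For each $j$, at most one of them reaches Step 4 with $p\in Q$. Its center, pivots and set $Q$ are determined by $G_0,\dots,G_j$, so they are independent of $G_{j+1}$.

Suppose that this call has no pivot within $c_1\Delta$ of $q$. By Claim 3.3, the expected number of points of $Q$ with true cosine at most $2\zeta$ and projected cosine at least $a$ is $O(m_jb^{-1-\zeta})$. By Markov's inequality, there are at most $m_{j+1}/2$ of them, except with probability $O(b^{-\zeta})$. Claim 3.2 then leaves at most $m_{j+1}$ points with projected cosine at least $a$. The point $p$ is among them except with probability $e^{-\Omega(\ell)}$. Hence $p\in Q'$ with probability $1-n^{-\Omega(1)}$.

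Taking a union bound over $j$, with probability $1-n^{-\Omega(1)}$ either some pivot is within $c_1\Delta$ of $q$, or the chain stops in Step 1. If it stops with $j=K$, then $S=\{p\}$. If it stops with $i=H$, the nominee is within $2R_H\le(c_1-1)\Delta$ of $p$. In all cases some nominee is a $c_1$-nearest neighbor.

It remains to check the final selection. Each call makes at most $N+1$ calls that increase $i$, and one that increases $j$. So there are at most $2^{H+K+1}(N+1)^H$ calls and $O(n^{(H+1)/K})$ nominees, all independent of $G_{K+1}$. That batch preserves a given distance within a factor $\sqrt{c/c_1}$, except with probability $O(n^{-\beta})$, where $\beta>0$ depends only on $\zeta$ and $c/c_1$. Fix $K\ge2(H+1)/\beta$. With probability $1-O(n^{-\beta/2})$, the distances from $q$ to all nominees are preserved, and the output is a $c$-nearest neighbor. □

## 4. MATCHING LOWER BOUNDS

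A *probe* returns $q\cdot v$ or $\|q-v\|$, for a vector $v$ of the algorithm's choice. The algorithm knows $D$, may be randomized, and may choose each probe after seeing the earlier answers. It has no other access to $q$. The algorithms of [1] and of Sections 2 and 3 make one probe per projection.

**Theorem 4.1.** *In each of the following cases, for all large $n$ there are an $n$-point set and a distribution of queries on which every algorithm finds a $(1+\epsilon)$-nearest neighbor with probability $o(1)$.*

*(i) The numbers $\epsilon>0$ and $0<\eta<1$ are fixed, and the algorithm makes at most $(1-\eta)k^*$ probes.*

*(ii) The numbers $0<\epsilon\le1/600$ and $\theta_0\in[0,1]$ are fixed, all queries satisfy $\theta(q)\le\theta_0$, and the algorithm makes at most $c_0(\theta_0^2/\epsilon^2+1/\epsilon)\ln n$ probes. Here $c_0>0$ is an absolute constant.*

We use a planted random instance, as is usual for this problem [2]. The truncation in the next proof comes from the theory of channel resolvability [9]. The dimension is so low that the resulting estimate holds for all choices of directions at once, which is what handles adaptivity.

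**Lemma 4.2.** *Fix $a,\eta\in(0,1)$. Let $k=\lfloor(1-\eta)\ln n/I(a)\rfloor$ and $25a^{-2}\ln n\le d\le\lceil\ln^2n\rceil$. Let $p_1,\dots,p_n,g$ be independent standard Gaussian vectors in $\mathbb R^d$, let $J$ be uniform in $[n]$, and put $u=ap_J+\sqrt{1-a^2}\,g$. With probability $1-o(1)$ over the $p_i$, every algorithm that knows the $p_i$ and $\|u\|$, and asks for $k$ inner products with $u$, outputs $J$ with probability $o(1)$.*

**Proof.** Since $I(a)\ge a^2/2$, we have $k\le d-3$. We may assume that the algorithm is deterministic and that its directions are orthonormal. Let $y\in\mathbb R^k$ be the vector of answers. The points consistent with the transcript form a sphere $\Gamma$ of radius $\omega=(\|u\|^2-\|y\|^2)^{1/2}$, in an affine subspace of codimension $k$.

Let $\nu$ be the standard Gaussian measure, and suppose for the moment that $u\sim\nu$. Rotation invariance and induction on the probes give two facts. Given the transcript, $u$ is uniform on $\Gamma$. Also, the law of $(y,\omega)$ is the same for all algorithms.

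Let $\ell_x$ be the density of $N(ax,(1-a^2)\mathrm{Id})$ with respect to $\nu$, and let $\Lambda_x(\Gamma)$ be its average over $\Gamma$. By the first fact, $\Lambda_{p_i}(\Gamma)$ is the likelihood ratio of the transcript, for $J=i$ against $u\sim\nu$. Put $W=n^{1-\eta/2}$ and

$$F(\Gamma)=\frac1n\sum_i\min\{\Lambda_{p_i}(\Gamma),W\},\qquad\bar F(\Gamma)=\mathbb E_{x\sim\nu}\min\{\Lambda_x(\Gamma),W\}.$$

We have $\bar F\le1$, since $\mathbb E_{x\sim\nu}\ell_x\equiv1$. If $\hat J$ denotes the output, then

$$\Pr[\hat J\ne J]=\mathbb E_{u\sim\nu}\Big[\frac1n\sum_{i\ne\hat J}\Lambda_{p_i}(\Gamma)\Big]\ge\mathbb E_{u\sim\nu}F(\Gamma)-\frac Wn.\tag{5}$$

We first show that $\mathbb E_{u\sim\nu}\bar F(\Gamma)=1-o(1)$. The value $\bar F(\Gamma)$ depends only on $(y,\omega)$, so we may take the directions to be the first $k$ coordinate vectors. The expectation is then at least $\Pr[\Lambda_x(\Gamma)\le W]$, where now $x\sim\nu$ and $u=ax+\sqrt{1-a^2}\,g$.

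By independence of the coordinates, $\Lambda_x(\Gamma)=\Lambda'\,h_x(\omega^2)/h(\omega^2)$. Here $\Lambda'$ is the likelihood ratio of the first $k$ coordinates, $h$ is the $\chi^2_{d-k}$ density, and $h_x$ is the density of $\omega^2$ given $x$. We bound the three factors.

- The variable $\ln\Lambda'$ is a sum of $k$ independent terms with mean $I(a)$ and bounded variance. So $\Lambda'\le n^{1-2\eta/3}$ with probability $1-o(1)$.
- Given $x$, the variable $\omega^2$ has an independent summand $(1-a^2)\chi^2_2$, coming from two unprobed directions orthogonal to $x$. So $h_x\le1/(2(1-a^2))$.
- We have $\Pr[h(\omega^2)<d^{-3}]\le\Pr[\omega^2>d^2]+1/d\le2/d$.

Thus $\Lambda_x(\Gamma)=O(d^3n^{1-2\eta/3})\le W$ with probability $1-o(1)$, as required.

Next we show that, with probability $1-o(1)$ over the $p_i$,

$$F(\Gamma)\ge\bar F(\Gamma)-o(1)\quad\text{uniformly over all such spheres }\Gamma\subset B(0,2\sqrt d).\tag{6}$$

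For one sphere, $F$ is an average of independent nonnegative variables with second moment at most $W$. Hence

$$\Pr[F<\bar F-1/\ln n]\le\exp\big(-n^{\eta/2}/(2\ln^2n)\big).$$

Each sphere in (6) is the image of the unit sphere of $\mathbb R^{d-k}$ under an affine similarity with $O(d^2)$ coefficients, all of size at most $2\sqrt d$. Rounding the coefficients to multiples of $d^{-4}$ splits the spheres into $\exp(O(d^2\log d))=\exp(O(\ln^5n))$ classes. A union bound handles one representative of each class.

Two spheres in the same class are matched, preserving their uniform measures, by a map that moves points by $O(d^{-3})$. The gradient of $\ln\ell_x$ at $v$ is $(ax-a^2v)/(1-a^2)$. So for $\|x\|\le2\sqrt d$, the value $\Lambda_x$ varies within a class by a factor $1+o(1)$. Finally, $\nu(\|x\|>2\sqrt d)\le e^{-d/2}\le n^{-12}$. Such $x$ contribute $o(1)$ to $\bar F$, and with probability $1-o(1)$ none occurs among the $p_i$. This proves (6).

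Under $\nu$ we have $\|u\|\le2\sqrt d$ with probability $1-o(1)$. Hence (5) and (6) give $\Pr[\hat J\ne J]=1-o(1)$. □

**Proof of Theorem 4.1.** In the setting of Lemma 4.2, take the data points $x_i=p_i/\|p_i\|$ and the query $q=tu/\sqrt d$, for a constant $t>0$. Given $\|u\|$, any probe can be answered from one inner product with $u$.

For $i\ne J$, the variable $u\cdot x_i$ is a standard Gaussian. So with probability $1-o(1)$,

$$\|q\|=t+o(1),\qquad q\cdot x_J=ta+o(1),\qquad\max_{i\ne J}q\cdot x_i\le2t\sqrt{\ln n/d}.\tag{7}$$

For all but an $o(1)$ fraction of the choices of the $p_i$, the conclusion of the lemma holds and (7) has conditional probability $1-o(1)$. We fix such a choice and condition the query on (7). It remains to choose $a,t,d$ so that $x_J$ is the only correct answer.

For (i), take $t=1$ and $d=\lceil\ln^2n\rceil$. Choose $a>\alpha$ so close to $\alpha$ that $(1-\eta)/I(\alpha)\le(1-\eta/2)/I(a)$. Then $\|q-x_J\|^2=2(1-a)+o(1)$, while all other squared distances are at least $2-o(1)$. Since $1/(1-a)>c^2$, only $x_J$ is correct. Apply the lemma with $\eta/2$.

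For (ii), we take $d=\lceil25a^{-2}\ln n\rceil$, with $a\le1/2$, $t\le1/4$ and $ta=6\epsilon$. By (7), all distances from $q$ to the data lie in $[2/3,4/3]$. In particular, the hull in the definition of $\theta(q)$ is that of all the data. For $i\ne J$,

$$\|q-x_i\|^2-\|q-x_J\|^2\ge2t(0.9a-0.4a)=6\epsilon.$$

So the ratio of the squared distances exceeds $1+3\epsilon\ge c^2$, and only $x_J$ is correct. As $I(a)\le a^2$, the lemma with $\eta=1/2$ rules out $\ln n/(2a^2)$ probes.

We may also assume that the hull contains $B(0,a/21)$. Indeed, for a fixed unit vector $v$, the probability that $v\cdot p_i<\sqrt{\ln n}$ for all $i$ is $\exp(-n^{1/2-o(1)})$. Take a union bound over a $(1/d)$-net of the sphere, and use $\|p_i\|\le2\sqrt d$. With probability $1-o(1)$, every unit vector $v$ then has $\max_iv\cdot x_i\ge\sqrt{\ln n}/(4\sqrt d)\ge a/21$.

We use two choices of parameters.

- Take $a=\sqrt{150\epsilon}$ and $t=a/25$. The query lies in the hull, so $\theta(q)=0$. This rules out $\ln n/(300\epsilon)$ probes.
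- If $\theta_0\ge48\epsilon$, take $a=24\epsilon/\theta_0$ and $t=\theta_0/4$. Then $\theta(q)\le\|q\|/\Delta\le\theta_0$. This rules out $\theta_0^2\ln n/(1152\epsilon^2)$ probes.

If $\theta_0<48\epsilon$, then $\theta_0^2/\epsilon^2\le4/\epsilon$ and the first choice suffices. Otherwise we take the better of the two. □
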